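# A multirate parallel splitting method for monotone variational inequalities with separable structures and unknown Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract** Tao and Yuan (Comput. Optim. Appl. 52:439–461, 2012) proved the convergence of an inexact parallel splitting method for linearly constrained variational inequalities with two monotone, Lipschitz continuous black-box blocks. We propose a prediction-correction method for any number $p$ of blocks, in which each block is evaluated at its own frequency and no problem constant is required. If the blocks are monotone and continuous and a primal-dual solution exists, the iterates converge to such a solution. If the blocks also have Lipschitz constants $L_1,\dots,L_p$, a residual of at most $\varepsilon$ is reached after $O(L_iD/\varepsilon+p\Gamma^2)$ evaluations of block $i$, simultaneously for all $i$. Here $D$ is the larger of the initial distance to the primal-dual solution set and an arbitrary initial radius, and $\Gamma$ is logarithmic in the data and in $1/\varepsilon$. For deterministic methods in high dimension the first term is optimal, and a term of order $p$ is unavoidable when the individual constants are unknown. The method also adapts to blockwise Hölder exponents and, for Lipschitz blocks, to an error bound.

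**Keywords** Variational inequalities · Parallel splitting · Prediction-correction method · Parameter-free method · Oracle complexity

## 1 Introduction

Given a closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F$, the variational inequality (VI) asks for $u\in\Omega$ with

$$\langle F(u),u'-u\rangle\ge0,\qquad\forall\,u'\in\Omega. \tag{1.1}$$

We study the separable case

$$u=(x_1,\dots,x_p),\qquad F(u)=\big(f_1(x_1),\dots,f_p(x_p)\big), \tag{1.2}$$

$$\Omega=\{u\mid Au=b,\ x_i\in\mathcal X_i,\ i=1,\dots,p\}, \tag{1.3}$$

where $\mathcal X_i\subset\mathbb R^{n_i}$, $f_i:\mathcal X_i\to\mathbb R^{n_i}$, $A=(A_1,\dots,A_p)\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

The alternating direction method [7] treats the blocks in turn, and He's parallel splitting augmented Lagrangian method (PSALM) [9] treats them simultaneously. Both solve a sub-VI for each block. Tao and Yuan [23] replaced the sub-VIs of PSALM by explicit projections. Their main result [23, Theorem 4.2] is that, for $p=2$ and monotone mappings with unknown Lipschitz constants, this inexact PSALM converges to a primal-dual solution. No rate is given.

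In the applications behind [23], the $f_i$ are black boxes whose values come from observations. The natural cost is then the number of calls to each $f_i$. The inexact PSALM calls every mapping in every iteration, so a slowly varying and expensive block must keep pace with the hardest one. We ask whether each block can be charged only for its own difficulty, although that difficulty is unknown.

Two lines of later work bear on this question. The first treats the problem as a single $L$-Lipschitz operator. If the initial distance to a solution is $D$ and $L$ is known, anchored methods reach a residual $\varepsilon$ with the optimal number $O(LD/\varepsilon)$ of evaluations [3, 28]. Diakonikolas [5] needs no knowledge of $L$ and loses a logarithmic factor; see also [20] for parameter-free last-iterate rates. These bounds charge the largest constant to every block.

The second line is sliding, which gives separate counts for the terms of a sum [12, 13]. It has been extended to sums of several monotone operators [2], to Hölder continuous terms [18] and to multiblock saddle-point problems [17], with schedules built from the problem constants. Parameter-free separation is available for the minimization of a sum of two convex functions [27], and between one operator and the gradients of functional constraints [26]. We know of no method that separates the counts of several monotone operators without knowing their constants.

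We construct such a method and prove the following under assumptions A.1–A.3 below.

1. The primal-dual sequence converges to a solution, for any $p$ and without Lipschitz continuity (Theorem 4.1).
2. For Lipschitz blocks, $f_i$ is evaluated $O(L_iD/\varepsilon+p\Gamma^2)$ times, and $O(\|A\|D/\varepsilon+p\Gamma^2)$ products with $A$ and $A^T$ are used. The hidden constants are absolute, and the constants of the other blocks enter only through the logarithm $\Gamma$. Here $D$ also covers an arbitrary initial radius; see (4.10). Hölder blocks each obtain their own exponent (Theorem 4.2).
3. For Lipschitz blocks and under an error bound, the counts grow like $\log(1/\varepsilon)$ and remain separated (Theorem 4.3).
4. For deterministic methods in high dimension, the terms $L_iD/\varepsilon$ and $\|A\|D/\varepsilon$ are optimal. Without knowledge of the individual constants, even a zero block may need $p-1$ evaluations (Sect. 5).

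Section 2 collects preliminaries, and Sect. 3 presents the method. Section 4 contains the convergence analysis, Sect. 5 the lower bounds, and Sect. 6 our conclusions.

The standing assumptions are as follows.

**A.1** Each $\mathcal X_i$ is nonempty, closed and convex, and the projection onto it is available.

**A.2** Each $f_i$ is monotone and continuous on $\mathcal X_i$.

**A.3** The primal-dual solution set $\mathcal W^*$, defined in Sect. 2, is nonempty.

Assumption A.3 is what the proof in [23] uses. It follows from the solvability of (1.1)–(1.3) under a constraint qualification, for example when the $\mathcal X_i$ are polyhedral.

## 2 Preliminaries

All vector norms are Euclidean. We write $P_C$ and $N_C$ for the projection onto, and the normal cone of, a nonempty closed convex set $C$. The following facts are standard [6].

**Lemma 2.1** *The mapping $P_C$ is nonexpansive, and $y=P_C(v)$ if and only if $y\in C$ and $v-y\in N_C(y)$.*

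**Definition 2.1** A mapping $f$ is *monotone* on $C$ if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in C$. For $L\ge0$ and $\nu\in(0,1]$, it is *$(L,\nu)$-Hölder* on $C$ if $\|f(x)-f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in C$.

Let $w=(u,\lambda)$, where $\lambda$ is the multiplier of $Au=b$, and put

$$\mathcal W=\mathcal X_1\times\dots\times\mathcal X_p\times\mathbb R^m,\qquad Q(w)=\begin{pmatrix}F(u)-A^T\lambda\\ Au-b\end{pmatrix},\qquad\mathcal T=Q+N_{\mathcal W}.$$

The operator $\mathcal T$ is monotone. We define

$$\mathcal W^*=\{w\in\mathcal W\mid0\in\mathcal T(w)\},\qquad\operatorname{res}(w)=\min\{\|e\|\mid e\in\mathcal T(w)\}.$$

By Lemma 2.1, $\operatorname{res}(w)$ bounds the residual $\|w-P_{\mathcal W}[w-Q(w)]\|$ used in [23].

We treat the coupling as one more mapping,

$$f_0(w)=(-A^T\lambda,\ Au-b)\quad\text{on }\mathcal X_0=\mathbb R^{n+m}.$$

It is monotone and $(L_0,\nu_0)$-Hölder with $L_0=\|A\|$ and $\nu_0=1$. One evaluation costs one product with $A$ and one with $A^T$. Write $[w]_0=w$, $[w]_i=x_i$ for $1\le i\le p$, and $[w]_\lambda=\lambda$. Then

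$$\langle Q(w),w'\rangle=\sum_{i=0}^p\langle f_i([w]_i),[w']_i\rangle,\qquad\sum_{i=0}^p\|[w]_i\|^2\le2\|w\|^2. \tag{2.1}$$

**Lemma 2.2** *For $c\in\mathbb R^{n+m}$ and $\mu>0$, there is a unique $J=J_\mu(c)\in\mathcal W$ with $\mu(c-J)\in\mathcal T(J)$. It satisfies*

$$J=P_{\mathcal W}[c-Q(J)/\mu],\qquad\|c-J\|\le\operatorname{dist}(c,\mathcal W^*). \tag{2.2}$$

*Proof* The inclusion is a continuous, strongly monotone VI, so it has a unique solution [6, Theorem 2.3.3]. The equation follows from Lemma 2.1. For $w^*\in\mathcal W^*$, monotonicity gives $\langle c-J,J-w^*\rangle\ge0$, and hence $\|c-J\|\le\|c-w^*\|$. □

## 3 A multirate parallel splitting method for VI (1.1)–(1.3)

### 3.1 Motivation

As in [23], the predictor is an inexact proximal point. To approximate $J_\mu(c)$, we build a piecewise constant path

$$w(t)=(x_1(t),\dots,x_p(t),\lambda(t))$$

over an artificial time interval $(0,\Theta]$, with $\Theta$ of order $1/\mu$. Each mapping $f_i$ divides this interval into its own *windows*. On a window of length $\tau$, it is replaced by the model

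$$g_i(t)=f_i(z)+\frac{[w(t)]_i-z}{\tau}, \tag{3.1}$$

where $z$ is a fixed *base point*. The models are separable, so the path is computed by explicit projections. At the end of a window, one evaluation at the average of the path checks the model, however often the other mappings have been called in the meantime.

A window of length $1/L_i$ always passes this check, but $L_i$ is unknown. When a check fails, we therefore return to the start of that window and halve its length. This also destroys work done for other mappings. However, the failed windows of one mapping have geometrically decreasing lengths. If the initial lengths are of order $\Theta/p$, the total time lost is at most $\Theta$.

### 3.2 Algorithm

All windows are *dyadic*, that is, of the form $(j\tau,(j+1)\tau]$ with $j$ an integer and $\Theta/\tau$ a power of two. An interval on which one block of the path is assigned a value is called a *piece*.

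**Procedure** $\mathrm{Sweep}(v,c,\mu,\rho)$, for $v\in\mathcal W$, $c\in\mathbb R^{n+m}$ and $\mu,\rho>0$

**S0.** Let $\Theta=96/\mu$ and $\delta=\mu\rho^2/p$. Let $q$ be the power of two with $2(p+1)\le q<4(p+1)$. Set $t=0$ and $w(0)=v$. For $i=0,\dots,p$, set $\tau_i=\Theta/q$, the current window $I_i=(0,\tau_i]$, and the base point $z_i=[v]_i$.

**S1. Extension.** Write $z_0=(\bar u,\bar\lambda)$ and $\bar u=(\bar x_1,\dots,\bar x_p)$. For each $i\ge1$ such that $x_i(\cdot)$ is undefined beyond $t$, put $h=\min\{\tau_0,\tau_i\}$ and assign to $x_i(\cdot)$ on $(t,t+h]$ the value

$$P_{\mathcal X_i}\left[\frac{h^{-1}x_i(t)+\tau_i^{-1}z_i+\tau_0^{-1}\bar x_i+\mu[c]_i-f_i(z_i)+A_i^T\bar\lambda}{h^{-1}+\tau_i^{-1}+\tau_0^{-1}+\mu}\right]. \tag{3.2}$$

If $\lambda(\cdot)$ is undefined beyond $t$, assign to it on $(t,t+\tau_0]$ the value

$$\frac{\tau_0^{-1}(\lambda(t)+\bar\lambda)+\mu[c]_\lambda-(A\bar u-b)}{2\tau_0^{-1}+\mu}. \tag{3.3}$$

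**S2. Test.** Advance $t$ to the smallest right endpoint of $I_0,\dots,I_p$. Take the indices whose windows end at $t$, in order of nondecreasing $\tau_i$. For each of them, compute

$$y_i=\frac1{\tau_i}\int_{I_i}[w(s)]_i\,ds,\qquad\xi_i=\tau_i\big(f_i(y_i)-f_i(z_i)\big),$$

and test whether

$$\|\xi_i\|^2\le\|y_i-z_i\|^2+\tau_i\delta. \tag{3.4}$$

At the first failure, go to S4. If there is none, go to S3.

**S3. Acceptance.** Accept the windows ending at $t$. For their indices, set $z_i=P_{\mathcal X_i}[y_i-\xi_i]$ and $I_i=(t,t+\tau_i]$. If $t=\Theta$, return $v^+=\Theta^{-1}\int_0^\Theta w(s)\,ds$. Otherwise go to S1.

**S4. Rollback.** Let $l$ be the failing index. Move $t$ back to the left endpoint of $I_l$, and erase all pieces and windows contained in $I_l$. Halve $\tau_l$ and keep the other lengths at their present values. Each index $i$ whose current window was erased recovers the base point it held at the new time $t$, and receives the window $I_i=(t,t+\tau_i]$. Go to S1.

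**Algorithm** Multirate parallel splitting method for VI (1.1)–(1.3)

**Step 0.** Choose any $w^0\in\mathcal W$, $\eta_0>0$ and $\rho_0>0$. Set $k=0$.

**Step 1. Prediction step.** Put $\mu_k=\eta_k/\rho_k$ and $v^0=c^0=w^k$. For $j=0,1,\dots$, let $m_j=4(j+1)(j+2)$ and compute

$$v^{j+1}=\mathrm{Sweep}\Big(v^j,\ c^j,\ 2^j\mu_k,\ \frac{\rho_k}{2^jm_j}\Big),\qquad c^{j+1}=\frac{c^j+v^{j+1}}2, \tag{3.5}$$

$$\tilde w=P_{\mathcal W}\Big[c^j-\frac{Q(v^{j+1})}{2^j\mu_k}\Big],\qquad e=Q(\tilde w)-Q(v^{j+1})+2^j\mu_k(c^j-\tilde w). \tag{3.6}$$

Stop at the first $j$ for which

$$\|e-\mu_k(w^k-\tilde w)\|\le\frac{\mu_k}3\|w^k-\tilde w\|+\eta_k, \tag{3.7}$$

and set $(\tilde w^k,e^k)=(\tilde w,e)$.

**Step 2. Correction step.**

- If $\|w^k-\tilde w^k\|\ge6\rho_k$, the iteration is *serious*. Set
$$w^{k+1}=P_{\mathcal W}[w^k-e^k/\mu_k],\qquad\eta_{k+1}=\eta_k.$$
Set $\rho_{k+1}=2\rho_k$ if this is the twelfth consecutive iteration with the pair $(\eta_k,\rho_k)$, and $\rho_{k+1}=\rho_k$ otherwise.
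- If $\|w^k-\tilde w^k\|<6\rho_k$, the iteration is *null*. Set $w^{k+1}=w^k$, $\eta_{k+1}=\eta_k/2$ and $\rho_{k+1}=\rho_k/2$.

Increase $k$ by one and go to Step 1.

*Remark 3.1* The sweep is well defined. Whenever S1 is entered, the accepted windows of $f_i$, followed by $I_i$, partition an initial segment of $(0,\Theta]$, and $I_i$ contains the times just after $t$. Each piece of $x_i(\cdot)$ is the intersection of a window of $f_0$ and a window of $f_i$, and it was computed from the data of those two windows.

To see that a rollback preserves these properties, recall that two dyadic intervals are nested or disjoint. A current window longer than the failed one contains it and is untouched. Any other current window lies inside the failed one. No window of that mapping can then have the new time $t$ in its interior, and $t$ is a multiple of its length $\tau_i$.

*Remark 3.2* The updates (3.2) and (3.3) are explicit and can be made in parallel. Each $f_i$ is evaluated only on $\mathcal X_i$. The value $f_i(z_i)$ is stored with the base point, so recovering a base point costs no evaluation.

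*Remark 3.3* By Lemma 2.1 and (3.6), $e^k\in\mathcal T(\tilde w^k)$. Thus $\|e^k\|\le\varepsilon$ is a computable stopping criterion that guarantees $\operatorname{res}(\tilde w^k)\le\varepsilon$.

### 3.3 Relationship to some existing methods

From the inexact PSALM [23] we keep the prediction-correction form, the explicit parallel projections and a separate test for each block. The penalty matrix is dropped, and the block parameters now determine how often a block is evaluated as well as its step size. Our results concern this new method, not the unchanged method of [23].

Several ingredients are borrowed.

- The base point update in S3 is Tseng's correction [24]. Convergence without Lipschitz continuity, through a line search, is also found there.
- The slack in (3.4) comes from universal methods [16, 22].
- Freezing one term while averaging over the steps of another is the idea of sliding [2, 12, 13].
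- Recursion (3.5) is recursive, or accumulative, regularization [1, 4, 14].
- A serious iteration is a hybrid proximal extragradient step [21].
- Multirate time stepping [8] and rollback [10] are classical in simulation.

Projective splitting with forward steps [11] also gives each operator its own line search, but it does not provide bounds of the form (4.11). Our contribution is the sweep with adaptive windows, whose accuracy and cost are controlled without a loss at each level of nesting, and the bounds that follow from it.

## 4 Convergence

We begin with a single sweep. Let $J=J_\mu(c)$ and $J_i=[J]_i$. With $g_i$ given by (3.1), put

$$\varphi_i(s)=\langle g_i(s)-f_i(J_i),\,[w(s)]_i-J_i\rangle,$$

$$\psi_i(z)=\tfrac12\big(\Theta\|f_i(z)-f_i(J_i)\|+\|z-J_i\|\big)^2.$$

**Lemma 4.1** *Let $I$ be a window of $f_i$ with length $\tau$ and base point $z$.*

(a) *If $I$ is accepted and $z^+$ is the next base point, then*
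$$2\int_I\varphi_i\ge\|z^+-J_i\|^2-\|z-J_i\|^2-\tau\delta.$$

(b) *For every interval $I'\subset I$ on which the path is defined, $2\int_{I'}\varphi_i\ge-\psi_i(z)$.*

*Proof* (a) Let $y$ and $\xi$ be as in S2. Jensen's inequality for the convex function $x\mapsto\langle x-z,x-J_i\rangle$, followed by monotonicity, gives

$$\begin{aligned}\int_I\varphi_i&\ge\tau\langle f_i(z)-f_i(J_i),y-J_i\rangle+\langle y-z,y-J_i\rangle\\&=\tau\langle f_i(y)-f_i(J_i),y-J_i\rangle+\langle y-\xi-z,y-J_i\rangle\\&\ge\tfrac12\big(\|y-\xi-J_i\|^2-\|z-J_i\|^2+\|y-z\|^2-\|\xi\|^2\big).\end{aligned}$$

Now use (3.4) and $\|z^+-J_i\|\le\|y-\xi-J_i\|$.

(b) Let $a=\tau(f_i(z)-f_i(J_i))-(z-J_i)$ and $x=[w(s)]_i-J_i$. Then $\tau\varphi_i(s)=\langle a,x\rangle+\|x\|^2\ge-\|a\|^2/4$. Integrate, and use $\tau\le\Theta$. □

The next lemma bounds the cost of the rollbacks.

**Lemma 4.2** *Suppose that $\tau_i\ge\tau_i^*>0$ throughout a sweep, for $i=0,\dots,p$. Then $f_i$ is tested at most $2\Theta/\tau_i^*$ times, and at most $2\Theta/\min\{\tau_0^*,\tau_i^*\}$ pieces of $x_i(\cdot)$ are computed.*

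*Proof* Each failure halves the length for the failing index, and lengths never increase. Hence all failed windows together have length at most $(p+1)\cdot2\Theta/q\le\Theta$.

Because of the order in S2, a window longer than the failed one is not tested in that pass. So each window is tested at most once before it is accepted or erased. The windows of $f_i$ erased in one rollback are disjoint subintervals of the failed window. Those not erased are disjoint subintervals of $(0,\Theta]$. The tested windows of $f_i$ therefore have total length at most $2\Theta$, which proves the first bound. The same length count applies to the pieces of $x_i(\cdot)$. □

**Lemma 4.3** *Every sweep terminates. Its output $v^+$ belongs to $\mathcal W$ and satisfies*

$$\|v^+-J\|\le\tfrac18\|v-J\|+\rho. \tag{4.1}$$

*Proof* (I) *An energy inequality.* Consider the path held during an execution of S2, or at termination. Let $\hat w$ be its blockwise linear interpolant: $\hat w(0)=v$, and each block of $\hat w$ agrees with that of $w$ at the right endpoint of each of its pieces. On a piece, that block of $w-\hat w$ is a nonnegative multiple of the same block of the derivative $\hat w'$. By (3.2), (3.3) and Lemma 2.1, except at finitely many times,

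$$\langle\hat w',\hat w-J\rangle\le\langle\hat w',w-J\rangle\le-\sum_{i=0}^p\langle g_i,[w]_i-J_i\rangle-\mu\langle w-c,w-J\rangle.$$

The definition of $J$ gives $0\le\langle Q(J)+\mu(J-c),w-J\rangle$. Adding this inequality and using (2.1), we obtain

$$\frac{d}{ds}\|\hat w-J\|^2+2\mu\|w-J\|^2\le-2\sum_{i=0}^p\varphi_i. \tag{4.2}$$

For $s\in[0,t]$, let $s_i$ be the last right endpoint in $[0,s]$ of an accepted window of $f_i$, or $0$ if there is none. Let $z_i(s)$ be the base point created at $s_i$, and put $U(s)=\{i\mid s_i<s\}$. Integrate (4.2) over $(0,s]$, applying Lemma 4.1(a) on $(0,s_i]$ and Lemma 4.1(b) on $(s_i,s]$. With (2.1), this yields

$$\|\hat w(s)-J\|^2+\sum_{i=0}^p\|z_i(s)-J_i\|^2+2\mu\int_0^s\|w-J\|^2\le E_0+\sum_{i\in U(s)}\psi_i(z_i(s)), \tag{4.3}$$

where $E_0=3\|v-J\|^2+(p+1)\Theta\delta$.

(II) *Termination.* During S2, all windows ending before $t$ are accepted, and none ending at $t$ is. We claim that

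$$U(s_i)\subset U(s)\setminus\{i\}\qquad\text{for }i\in U(s).$$

Clearly $i\notin U(s_i)$. Let $I'$ be the window of $f_i$ starting at $s_i$; it contains $s$. If $l\in U(s_i)$, then $s_i$ is interior to a window $I$ of $f_l$. Both windows are dyadic, so $I'\subset I$. If $l\notin U(s)$, then $s<t$ and $s$ is the right endpoint of $I$, hence also of $I'$. Then $I'$ is accepted, contrary to $i\in U(s)$. This proves the claim.

Define a nondecreasing sequence by

$$E_{r+1}=E_0+\sum_{i=0}^p\max\{\psi_i(z)\mid z\in\mathcal X_i,\ \|z-J_i\|^2\le E_r\}.$$

Its terms are finite by continuity. Since $z_i(s)=z_i(s_i)$, the claim and induction on $|U(s)|$ show that the left side of (4.3) is at most $E_{|U(s)|}\le E_{p+1}$.

Each block of a tested point $y_i$ is an average of values of the corresponding block of $\hat w$ at times in $[0,t]$. Hence all tested points $y_i,z_i$ lie in compact sets that depend only on the problem and the input of the sweep. Let $M>0$ bound the mappings on these sets. Then $\|\xi_i\|\le2M\tau_i$, and (3.4) holds whenever $\tau_i\le\delta/(4M^2)$. The lengths thus stay bounded away from zero. Every pass through S2 makes a test, so the sweep terminates by Lemma 4.2.

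(III) *Accuracy.* By convexity, $v^+\in\mathcal W$. At termination $U(\Theta)$ is empty, so (4.3) and Jensen's inequality give

$$\|v^+-J\|^2\le\frac{E_0}{2\mu\Theta}=\frac{\|v-J\|^2}{64}+\frac{p+1}{2p}\rho^2.$$

This implies (4.1). □

We turn to the prediction step, and write $D_k=\operatorname{dist}(w^k,\mathcal W^*)$.

**Lemma 4.4** *Let $R\ge\max\{D_k,\rho_k\}$. Let $\ell\in(0,R]$ be such that $\|Q(w')-Q(w'')\|\le\eta_k/8$ whenever $w',w''\in\mathcal W$ lie within $2R$ of $w^k$ and $\|w'-w''\|\le\ell$. Then Step 1 ends after at most $2+\log_2(R/\ell)$ sweeps.*

Such an $\ell$ always exists, because $Q$ is uniformly continuous on compact subsets of $\mathcal W$.

*Proof* We drop the index $k$. Put

$$J^j=J_{2^j\mu}(c^j),\qquad d^j=2^j\mu(c^j-J^j)\in\mathcal T(J^j),$$

and let $a_0=\|w-J^0\|$ and $a_{j+1}=\|v^{j+1}-J^j\|$. By (2.2), $a_0\le R$. The definition of $c^{j+1}$ gives

$$v^{j+1}-J^j=\frac{d^{j+1}-d^j}{2^j\mu}+2(J^{j+1}-J^j).$$

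By monotonicity, the two summands have a nonnegative inner product. Consequently,

$$\|d^{j+1}-d^j\|\le2^j\mu a_{j+1},\qquad\|J^{j+1}-J^j\|\le\frac{a_{j+1}}2,\qquad\|v^{j+1}-J^{j+1}\|\le a_{j+1}. \tag{4.4}$$

Lemma 4.3 now gives $a_{j+1}\le a_j/8+\rho/(2^jm_j)$. Since $\sum_j1/m_j=1/4$, the sums $B_j=\sum_{l=0}^j2^la_{l+1}$ satisfy $B_j\le a_0/8+B_j/4+\rho/4$. Thus

$$B_j\le B:=\frac{a_0}6+\frac\rho3\le\frac R2.$$

By (4.4), $\|d^j-d^0\|\le\mu B$ and $\|J^j-J^0\|\le B/2$. As $d^0=\mu(w-J^0)$, it follows that

$$\|d^j-\mu(w-J^j)\|-\frac\mu3\|w-J^j\|\le\frac{3\mu B}2-\frac\mu3\Big(a_0-\frac B2\Big)\le\frac{5\eta}9. \tag{4.5}$$

Suppose that $2^j\ge R/\ell$. Then $\|v^{j+1}-J^j\|\le2^{-j}B\le\ell/2$, and $\|J^j-w\|\le5R/4$. Hence $\|Q(v^{j+1})-Q(J^j)\|\le\eta/8$. Comparing (2.2) with (3.6), we get

$$2^j\mu\|\tilde w-J^j\|\le\eta/8.$$

In particular $\|\tilde w-J^j\|\le\ell/8$, so that $\|Q(\tilde w)-Q(v^{j+1})\|\le\eta/8$ as well. Therefore $\|e-d^j\|\le\eta/4$. Replacing $(J^j,d^j)$ by $(\tilde w,e)$ increases the left side of (4.5) by at most $\eta/4+\frac43\cdot\frac\eta8$. Since $\frac59+\frac14+\frac16<1$, criterion (3.7) holds. □

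The correction step has the following contractive property.

**Lemma 4.5** *Let $w^*\in\mathcal W^*$.*

(a) *If iteration $k$ is serious, then*
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\tfrac34\|w^k-\tilde w^k\|^2\le\|w^k-w^*\|^2-27\rho_k^2. \tag{4.6}$$

(b) *If iteration $k$ is null, then $\|e^k\|\le9\eta_k$.*

(c) *The sequence $\{D_k\}$ is nonincreasing. If $\rho_{k+1}=2\rho_k$, then $\rho_{k+1}\le D_{k-11}/9$.*

*Proof* (a) Here $\eta_k\le\mu_k\|w^k-\tilde w^k\|/6$, so (3.7) gives

$$\|e^k/\mu_k-(w^k-\tilde w^k)\|\le\tfrac12\|w^k-\tilde w^k\|.$$

Monotonicity gives $\langle e^k,\tilde w^k-w^*\rangle\ge0$. Hence

$$\|w^k-e^k/\mu_k-w^*\|^2\le\|w^k-w^*\|^2+\|e^k/\mu_k-(w^k-\tilde w^k)\|^2-\|w^k-\tilde w^k\|^2,$$

and (4.6) follows from Lemma 2.1.

(b) By (3.7), $\|e^k\|\le\frac43\mu_k\cdot6\rho_k+\eta_k=9\eta_k$.

(c) The first assertion follows from (a). A doubling comes after twelve serious iterations with the same radius, so $D_{k-11}^2\ge12\cdot27\rho_k^2=(18\rho_k)^2$. □

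**Theorem 4.1** *Under A.1–A.3, the sequences $\{w^k\}$ and $\{\tilde w^k\}$ converge to the same point of $\mathcal W^*$, and $e^k\to0$.*

*Proof* By Lemmas 4.3 and 4.4, every iteration is finite. By (4.6), $\|w^k-w^*\|$ is nonincreasing for each $w^*\in\mathcal W^*$. Moreover, $\|w^k-\tilde w^k\|^2$ and $\rho_k^2$ are summable over the serious iterations.

If only finitely many iterations are serious, $\rho_k$ is eventually halved at every step. Otherwise, $\rho_k$ is eventually at most twice the radius of the latest serious iteration. In both cases $\rho_k\to0$, and therefore $\|w^k-\tilde w^k\|\to0$. Since $\mu_k\le\mu_0$, (3.7) gives $e^k\to0$.

Let $w^\infty$ be a cluster point of the bounded sequence $\{w^k\}$. Passing to the limit in

$$\langle Q(\tilde w^k)-e^k,\,w'-\tilde w^k\rangle\ge0,\qquad w'\in\mathcal W,$$

shows that $w^\infty\in\mathcal W^*$. The sequence $\|w^k-w^\infty\|$ is then nonincreasing and has a subsequence tending to zero. □

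We now count the evaluations. If $f_i$ is $(L_i,\nu_i)$-Hölder, put

$$\Phi_i(\rho,\eta)=\Big(\frac{p^{(1-\nu_i)/2}L_i\,\rho^{\nu_i}}{\eta}\Big)^{2/(1+\nu_i)}.$$

For $\nu_i=1$ this is $L_i\rho/\eta$.

**Lemma 4.6** *Let $f_i$ be $(L_i,\nu_i)$-Hölder on $\mathcal X_i$ for all $i$. If iteration $k$ uses $S_k$ sweeps, then it evaluates $f_i$ at most*

$$35\,p\,S_k+C_1(\nu_i)\,\Phi_i(\rho_k,\eta_k) \tag{4.7}$$

*times, where $C_1(\nu)$ depends only on $\nu$. For $i\ge1$, its number of projections onto $\mathcal X_i$ is at most the sum of the bounds (4.7) for the indices $0$ and $i$.*

*Proof* Consider a sweep with parameters $(\mu,\rho)$. For $r\ge0$ we have $r^2+\tau\delta\ge r^{2\nu_i}(\tau\delta)^{1-\nu_i}$. Hence (3.4) holds whenever

$$\tau_i\le\bar\tau_i:=\big(\delta^{1-\nu_i}/L_i^2\big)^{1/(1+\nu_i)},$$

where $\bar\tau_i=\infty$ if $L_i=0$. Lemma 4.2 thus applies with $\tau_i^*=\min\{\Theta/q,\bar\tau_i/2\}$. Substituting the values of $\Theta$ and $\delta$ gives $\Theta/\bar\tau_i=96\,\Phi_i(\rho,\mu\rho)$, so

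$$2\Theta/\tau_i^*\le M_i:=8(p+1)+384\,\Phi_i(\rho,\mu\rho).$$

There is one initial evaluation of $f_i$, at most two for each test, and two in (3.6). This makes at most $2M_i+3\le35p+768\,\Phi_i(\rho,\mu\rho)$ evaluations. Including (3.6) and a possible correction, there are at most $M_0+2M_i+2$ projections onto $\mathcal X_i$.

For the $j$th sweep in (3.5),

$$\Phi_i\Big(\frac{\rho_k}{2^jm_j},\frac{\eta_k}{m_j}\Big)=\big(2^{-j\nu_i}m_j^{1-\nu_i}\big)^{2/(1+\nu_i)}\,\Phi_i(\rho_k,\eta_k).$$

The coefficients are summable over $j$ because $\nu_i>0$. □

For $0<\varepsilon\le\eta_0$, let $K$ be the first index with $\|e^K\|\le\varepsilon$. Let $N_i(\varepsilon)$ be the number of evaluations of $f_i$ in iterations $0,\dots,K$, including all those lost in rollbacks. Put $D=\max\{D_0,\rho_0\}$. We have

$$\max\{D_k,\rho_k\}\le D,\qquad\eta_k\ge\varepsilon/18,\qquad0\le k\le K. \tag{4.8}$$

The first bound follows from Lemma 4.5(c). For the second, if $\eta_k<\eta_0$, then an earlier null iteration $l$ had $\eta_l=2\eta_k$, and so $\varepsilon<\|e^l\|\le18\eta_k$.

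By (4.8), at most $\log_2(18\eta_0/\varepsilon)$ iterations before $K$ are null. The number of doublings exceeds the number of null iterations by at most $\log_2(D/\rho_0)$. A pair $(\eta,\rho)$ is used in at most twelve iterations and never recurs once it is left. Therefore

$$K+1\le12\Big(1+2\log_2\frac{18\eta_0}\varepsilon+\log_2\frac D{\rho_0}\Big). \tag{4.9}$$

We can now prove the main result.

**Theorem 4.2** *Assume A.1–A.3, and let $f_i$ be $(L_i,\nu_i)$-Hölder on $\mathcal X_i$ for $i=1,\dots,p$. Let $0<\varepsilon\le\eta_0$, $\nu_*=\min_i\nu_i$, and*

$$D=\max\{\operatorname{dist}(w^0,\mathcal W^*),\rho_0\},\quad H=\sum_{i=0}^pL_iD^{\nu_i},\quad\Gamma=\log_2\Big(2+\frac D{\rho_0}+\frac{\eta_0+H}\varepsilon\Big). \tag{4.10}$$

*Then, simultaneously for $i=0,\dots,p$,*

$$N_i(\varepsilon)\le C(\nu_i)\Big(\frac{p^{(1-\nu_i)/2}L_iD^{\nu_i}}\varepsilon\Big)^{2/(1+\nu_i)}+\frac{C'p\,\Gamma^2}{\nu_*}, \tag{4.11}$$

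*where $C(\nu)$ depends only on $\nu$ and $C'$ is absolute. For $i\ge1$, the number of projections onto $\mathcal X_i$ is at most the sum of the bounds for the indices $0$ and $i$.*

*Proof* If $w',w''\in\mathcal W$ and $\|w'-w''\|\le\ell\le D$, then

$$\|Q(w')-Q(w'')\|\le\sum_{i=0}^pL_i\ell^{\nu_i}\le H(\ell/D)^{\nu_*}.$$

By (4.8), Lemma 4.4 applies to every $k\le K$ with $R=D$ and $\ell=D(1+144H/\varepsilon)^{-1/\nu_*}$. Hence $S_k=O(\Gamma/\nu_*)$. By (4.9), $K+1=O(\Gamma)$. The first terms in (4.7) therefore sum to $O(p\Gamma^2/\nu_*)$, with an absolute constant.

The ratios $\rho_k/\rho_0$ and $\eta_k/\eta_0$ are integer powers of two, and each pair occurs at most twelve times. By (4.8),

$$\sum_{k=0}^K\Phi_i(\rho_k,\eta_k)\le12\sum_{r,s\ge0}\Phi_i\Big(2^{-r}D,\frac{2^s\varepsilon}{18}\Big)=C_2(\nu_i)\,\Phi_i(D,\varepsilon), \tag{4.12}$$

where $C_2(\nu_i)$ is finite because both series are geometric. Lemma 4.6 completes the proof. □

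**Corollary 4.1** *Assume A.1–A.3, and let each $f_i$ be $L_i$-Lipschitz. Then, for $0<\varepsilon\le\eta_0$ and with an absolute constant,*

$$N_i(\varepsilon)=O\Big(\frac{L_iD}\varepsilon+p\,\Gamma^2\Big),\qquad i=0,\dots,p. \tag{4.13}$$

*For each fixed problem and initialization, $N_i(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof* The first assertion is (4.11) with all $\nu_i=1$. For the second, fix $\bar\rho>0$. Since $\rho_k\to0$, all but finitely many terms in (4.12) can be estimated with $\bar\rho$ in place of $D$. Hence $\limsup_{\varepsilon\to0}\varepsilon N_i(\varepsilon)\le C(1)L_i\bar\rho$, and $\bar\rho$ is arbitrary. □

Choosing $\rho_0$ too small or $\eta_0$ too large affects these bounds only through $\Gamma$. The method also exploits an error bound, without any change.

**Theorem 4.3** *Assume A.1–A.3. Let each $f_i$ be $L_i$-Lipschitz, and put $L=L_0+\max_{i\ge1}L_i$. Suppose that, for some $\kappa\ge D/\eta_0$,*

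$$\operatorname{dist}(w,\mathcal W^*)\le\kappa\operatorname{res}(w)\qquad\text{for all }w\in\mathcal W\text{ with }\|w-w^0\|\le8D. \tag{4.14}$$

*Then, for $0<\varepsilon\le\eta_0$ and $i=0,\dots,p$, with an absolute constant,*

$$N_i(\varepsilon)=O\Big(\big(L_i\kappa+p\log(2+L\kappa)\big)\log\frac{2D\eta_0}{\rho_0\varepsilon}\Big).$$

*Proof* We show that, for all $k$,

$$\rho_k\le6\kappa\eta_k,\qquad D_k\le90\kappa\eta_k. \tag{4.15}$$

While $\eta_k=\eta_0$, this follows from $\max\{\rho_k,D_k\}\le D\le\kappa\eta_0$. Suppose that (4.15) holds at a null iteration $l$, and consider the iterations with $\eta_k=\eta_l/2$.

By (4.6), $\|w^l-w^0\|\le2D$, so $\|\tilde w^l-w^0\|\le8D$. Lemma 4.5(b) and (4.14) give

$$D_k\le D_l\le6\rho_l+9\kappa\eta_l\le45\kappa\eta_l=90\kappa\eta_k. \tag{4.16}$$

Until the radius is doubled, $\rho_k/\eta_k=\rho_l/\eta_l\le6\kappa$. If it is doubled, the first doubling restores the value $\rho_l$, so $\rho_l\le D_l/9$ by Lemma 4.5(c). The middle inequality in (4.16) then yields $D_l\le27\kappa\eta_l$. Every doubled radius in these iterations is at most $D_l/9\le6\kappa\eta_k$. This proves (4.15).

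It follows that $\Phi_i(\rho_k,\eta_k)\le6L_i\kappa$. Since $Q$ is $L$-Lipschitz, Lemma 4.4 applies with $R=90\kappa\eta_k$ and $\ell=R/(1+720L\kappa)$. Thus $S_k=O(\log(2+L\kappa))$. Now combine (4.7) and (4.9). □

*Remark 4.1* If the $f_i$ are affine and the $\mathcal X_i$ are polyhedral, Robinson's theorem [19] gives the inequality in (4.14) at all points with sufficiently small residual. It extends to any bounded set after enlarging $\kappa$. Theorem 4.3 therefore covers all such problems satisfying A.1–A.3.

## 5 Lower bounds

We now show that both terms in (4.13) are needed. A *deterministic method* starts from $w^0=0$, knows the sets $\mathcal X_i$ and the vector $b$, and learns about $f_0,\dots,f_p$ by evaluating them at points of its choice. It *solves* a problem if it stops and returns $w\in\mathcal W$ with $\operatorname{res}(w)\le\varepsilon$. In the examples below, every $\mathcal X_i$ is a whole space.

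### 5.1 The leading term

The first bound is the classical one for linear equations [15, 28]. We include a proof in the present setting.

**Proposition 5.1** *Fix $L_0,\dots,L_p\ge0$, $D,\varepsilon>0$ and $i\in\{0,\dots,p\}$. Consider the problems, of any dimension, that satisfy A.1–A.3, have these Lipschitz bounds, and have $\operatorname{dist}(0,\mathcal W^*)\le D$. If a deterministic method solves all of them with at most $N$ evaluations of $f_i$, then $N\ge L_iD/(2\varepsilon)-2$.*

*Proof* Let $M=N+2$. For orthonormal vectors $a_1,\dots,a_M\in\mathbb R^{3M}$, put

$$G=\sum_{l=1}^Ma_la_l^T-\sum_{l=1}^{M-1}a_{l+1}a_l^T,\qquad h(x)=\frac{L_i}2\Big(Gx-\frac D{\sqrt M}a_1\Big).$$

The mapping $h$ is monotone and $L_i$-Lipschitz. It vanishes at $DM^{-1/2}\sum_la_l$, a point of norm $D$. If $i\ge1$, take $f_i=h$. If $i=0$, define $A_1$ and $b$ by $A_1x-b=h(x)$. Set all other data to zero. In both cases $\operatorname{res}(w)\ge\|h(x)\|$, where $x$ is the relevant block of $w$.

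Fix $a_1$. At the $l$th evaluation of $f_i$, choose $a_{l+1}$ orthogonal to $a_1,\dots,a_l$ and to all vectors submitted to $f_i$ so far (both $x$ and $\lambda$ when $i=0$). When the method stops, choose the remaining vectors in the same way, and orthogonal also to the returned $x$. The dimension permits these choices. The $l$th answer depends only on $a_1,\dots,a_{l+1}$, so the answers are consistent with the final problem.

Since $a_M^Tx=0$, we have $\langle\sum_la_l,h(x)\rangle=-L_iD/(2\sqrt M)$. Thus $\varepsilon\ge\|h(x)\|\ge L_iD/(2M)$. □

In particular, a method that only evaluates $Q$ as a whole needs $\Omega(\max_jL_jD/\varepsilon)$ calls to every block in the worst case, once this quantity is large.

### 5.2 The cost of unknown constants

If $L_j=0$ is known, one evaluation determines $f_j$. The situation is different when only a common upper bound on the constants is known. The proof below reveals a chain in rounds, in the manner of the deterministic finite-sum lower bounds in [25].

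**Theorem 5.1** *Let $p\ge2$, $\varepsilon=1/(4p^3)$ and $\mathcal X_i=\mathbb R^{p^2}$. Let the constraints be $x_i-x_{i+1}=0$ for $1\le i<p$. Suppose that a deterministic method solves every such problem with monotone, affine, $2$-Lipschitz blocks and $\operatorname{dist}(0,\mathcal W^*)\le p$. Then, on one of these problems, some block $f_j\equiv0$ is evaluated at least $p-1$ times.*

*Proof* (I) *The problems.* For orthonormal vectors $a_1,a_2,\dots$, let $f_1(x)=(a_1^Tx-1)a_1$. Call the mapping

$$x\mapsto(a_l-a_{l+1})(a_l-a_{l+1})^Tx$$

*link $l$*. In a problem of *type $r$*, where $0\le r\le p-1$, links $1,\dots,r$ are assigned to distinct blocks among $2,\dots,p$, and the remaining blocks are zero. All blocks vanish at $x^*=a_1+\dots+a_{r+1}$. Hence $(x^*,\dots,x^*,0)\in\mathcal W^*$, and this point has norm at most $p$. So these problems belong to the stated class.

For a problem of type $r$, we claim that

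$$a_{r+1}^Tx_1=0\quad\Longrightarrow\quad\operatorname{res}(w)>\varepsilon. \tag{5.1}$$

Let $\sigma=\operatorname{res}(w)=\|Q(w)\|$. Since $\sum_iA_i=0$, we have $\|\sum_{i=1}^pf_i(x_i)\|\le\sqrt p\,\sigma$. Also $\|x_i-x_1\|\le\sqrt p\,\sigma$. Therefore $\|\sum_{i=1}^pf_i(x_1)\|\le3p^{3/2}\sigma$. The vector $\zeta=\sum_{l=1}^{r+1}l\,a_l$ has norm at most $p^{3/2}$, and telescoping gives

$$\Big\langle\zeta,\sum_{i=1}^pf_i(x_1)\Big\rangle=a_{r+1}^Tx_1-1=-1.$$

Thus $\sigma\ge1/(3p^3)$, which proves (5.1).

(II) *The answers.* Fix $a_1$. Initially, blocks $2,\dots,p$ are *free*, and a free block answers $0$. As soon as a free block has answered $p-1$ times, we declare all free blocks zero, and the theorem holds.

Until then we proceed in rounds. At the start of round $r$, links $1,\dots,r-1$ have been assigned, and all points submitted to the free blocks are orthogonal to $a_r$. The round ends at the first request by which every free block has been queried during that round. Let $j$ be the block of this request.

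If $r<p-1$, choose $a_{r+1}$ orthogonal to $a_1,\dots,a_r$ and to all points at which the free blocks have answered. Assign link $r$ to block $j$, and answer accordingly. The earlier points submitted to block $j$ precede round $r$. They are therefore orthogonal to both $a_r$ and $a_{r+1}$, and the earlier zero answers remain correct.

If $r=p-1$, answer $0$. The last free block has then answered in each of the $p-1$ rounds, as required.

(III) *Every round ends.* Suppose that round $r$ never ends and that no free block reaches $p-1$ answers. The run is then a run on a problem of type $r-1$, so the method stops and returns some $w$. Some free block has not been queried in this round. Assign link $r$ to it, with $a_{r+1}$ chosen as above and orthogonal also to $x_1$. On this problem of type $r$ the method makes the same run, which contradicts (5.1).

Each new vector is subject to at most $(p-1)(p-2)+p<p^2$ orthogonality conditions, so all the choices are possible. □

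On these problems $\|A\|\le2$. With $\eta_0=\rho_0=1$ we have $\Gamma=O(\log p)$, and (4.13) allows $O(p\log^2p)$ evaluations of a zero block. The dependence on $p$ in (4.13) is therefore sharp up to logarithmic factors.

## 6 Conclusions

For separable VIs with continuous monotone blocks and a primal-dual solution, the multirate parallel splitting method has the convergence property of the inexact PSALM, for any number of blocks. When the blocks are Lipschitz, it evaluates each block and the constraint matrix an optimal number of times, up to an absolute factor and an additive term $O(p\Gamma^2)$, without knowing any constant. For deterministic methods that lack this knowledge, an additive term of order $p$ is necessary.

We have not determined whether the factor $\Gamma^2$ can be removed, and we prove lower bounds only in the Lipschitz setting of Corollary 4.1. The absolute constants are large and have not been optimized, and the method has not been tested numerically.
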